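\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Sp}{\mathbb{S}^d_{++}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Pf}{\mathfrak{P}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Adaptive ambiguity and robust mean-variance portfolios:\\ a separation principle for path-dependent uncertainty sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
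\maketitle

\begin{abstract}
We solve the robust dynamic mean-variance problem for continuous prices when the ambiguity set for the drift and the positive definite covariance matrix depends on the observed path. We assume that the set is Borel, that its drift sections are closed and convex, and that the least $\chi^2$-divergence between priors and pricing measures is locally bounded. No compactness, continuity or convexity in the covariance is needed, and portfolios may be constrained to a closed convex cone. We prove a min-max identity, construct an optimal feedback strategy, and reduce the game to one minimization that does not involve preferences. If portfolios are unconstrained and the least divergence is bounded, the quantity to be minimized is the expected exponential of the cumulated risk premium, computed after reversing the sign of the drift. This extends the separation principle of Pham, Wei and Zhou to two cases they left open: random ambiguity sets, and joint ambiguity on volatilities and correlations. For a known constant covariance and no constraint, their pointwise rule stays optimal if and only if the cumulated minimal risk premium is deterministic. In an explicit model with learning, that rule guarantees nothing beyond the initial capital, while the robust value can be arbitrarily large.
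\end{abstract}

\section{Introduction}

Ambiguity is a standard explanation of why investors hold few risky assets, or none. An investor who judges a portfolio by the least favorable model in a set stays out of the market when that set contains a model without risk premium \cite{DW,GUW}. In practice the set is a confidence region around an estimator, so it moves with the prices. Today's return then affects both the investor's wealth and the models that she will entertain tomorrow.

\medskip

For the pre-committed mean-variance criterion in continuous time \cite{ZL}, Ismail and Pham \cite{IP} treated covariance ambiguity. Pham, Wei and Zhou \cite{PWZ} then proved a separation principle under ambiguity on both drift and correlation. In their main theorem the marginal volatilities are known, and the ambiguity sets $\Theta(t)$ are deterministic, bounded and convex. If the squared risk premium $R(b,a)=b^\top a^{-1}b$, for a drift $b$ and a covariance $a$, attains its minimum $R^*(t)$ over $\Theta(t)$, then the robust value is
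\begin{equation}\label{pwz}
x_0+\frac1{4\lambda}\Big(e^{\int_0^TR^*(t)dt}-1\Big),
\end{equation}
and the classical strategy of the minimizing model is optimal. Here $x_0$ is the initial capital and $\lambda$ the risk aversion. They point out two limits of this result. In their Section 2.1 they ask whether it survives for random sets $\Theta(t,\omega)$. At the end of their Part I they note that their proof cannot handle ambiguous volatilities together with ambiguous correlations, because convexity is lost.

\medskip

The closest later work mostly concerns other criteria. Criens and Niemann \cite{CN} prove duality for logarithmic, power and exponential utilities with path-dependent sets. Their sets are compact, convex and continuously parametrized, and they obtain an optimizer for a relaxed problem. Guan, Jia and Liang \cite{GJL} solve a Markovian utility problem in which learning moves the confidence set for the drift, and find a hedging demand. Kim and Wong \cite{KW} treat a wide class of objectives for a constant compact set that is convex in the drift and the volatility matrix. Their strategy reacts to the realized covariance through the corresponding section of the ambiguity set, a device that we use too. For the mean-variance criterion, learning is studied in discrete time in \cite{BCC}, and with a prior on the unknown parameters in \cite{BM}. We know of no solution of the continuous-time max-min mean-variance problem with random ambiguity sets.

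\medskip

We make three contributions.

(1) We prove a separation principle for path-dependent sets and cone constraints (Theorem \ref{main}). The sets are Borel with closed convex drift sections, and the least $\chi^2$-divergence between priors and pricing measures is locally bounded. The game has a value and an optimal feedback strategy, even if no worst-case model exists. The exponential in \eqref{pwz} is replaced by the value $U_0$ of a minimization problem. Without constraints, and if the least divergence is bounded,
\begin{equation}\label{intro}
U_0=\inf\ \check\E\Big[\exp\int_0^TR(b_t,a_t)\,dt\Big],
\end{equation}
where $(b_t,a_t)\in\Theta(t,\omega)$ and the returns have covariance $a$ and drift $-b$ under $\check\E$.

(2) For bounded deterministic sets and no constraint, \eqref{pwz} follows with convexity required only in the drift, and without existence of a minimizer (Proposition \ref{det}). This covers joint ambiguity on drifts, volatilities and correlations. Passing to the convex hull can give a wrong value there.

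(3) For a known constant covariance and no constraint, we determine exactly when the pointwise rule of \cite{PWZ} remains optimal (Theorem \ref{iff}). It is not optimal for confidence ellipsoids around the running estimator of the drift. In a one-asset example solved in closed form, the whole robust gain is lost by abstaining whenever a zero drift is plausible (Proposition \ref{example}).

\medskip

Several ingredients are borrowed. For a single model, the reciprocal of our process $U$ is the opportunity process of \cite{CK}, studied under cone constraints in \cite{CS}. The change of drift in \eqref{intro} is also familiar in that setting; see e.g.\ \cite{LP}. Our upper bound is that of Hansen and Jagannathan \cite{HJ}, and the quadratic target comes from \cite{ZL}. We regularize a measurable value function and read a strategy off its covariation with prices, as Neufeld and Nutz \cite{NN13} do for superhedging, and we apply the optional decomposition model by model, as in \cite{N15}. The resulting backward relation is of the type used for robust utility maximization in \cite{MPZ}.

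\medskip

Part I contains the theory: Section 2 sets up the problem and Section 3 proves the separation principle. Part II gives the applications, to deterministic sets in Section 4 and to learning in Section 5. The lemmas are proved in the Appendix.

\section*{Part I: General theory}

\section{Formulation of the problem}

\subsection{Path-dependent model uncertainty}

Let $\Omega$ be the space of continuous paths $\omega:[0,T]\to\R^d$ starting at $0$, with canonical process $B$ and raw filtration $\F=(\Fc_t)$. The usual augmentation under a law $P$ is $\F^P=(\Fc^P_t)$. The interest rate is zero and $B$ is the cumulated return of the risky assets. For $a$ in the set $\Sp$ of symmetric positive definite matrices, put
\[
|x|_a^2=x^\top ax,\qquad R(b,a)=b^\top a^{-1}b .
\]

Let $\Pf(t,\omega)$ be the set of laws $P$ under which $B=\omega$ on $[0,t]$ and $B$ is a semimartingale on $[t,T]$ with characteristics $(b^P_s\,ds,a^P_s\,ds)$, where $a^P_s\in\Sp$. For $t=0$ we omit $(t,\omega)$, here and below. Quadratic variation can be computed pathwise. Hence there is one $\F$-predictable $\Sp$-valued process $\hat a$, the realized covariance, such that $\hat a=a^P$, $dt\otimes P$-a.e., for all $P\in\Pf$.

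Ambiguity is described by sets $\Theta(t,\omega)\subset\R^d\times\Sp$, with drift sections
\[
K(t,\omega,a)=\{b\in\R^d:(b,a)\in\Theta(t,\omega)\}.
\]

\noindent{\bf (H1)} The graph of $\Theta$ is Borel, $\Theta(t,\omega)=\Theta(t,\omega_{\cdot\wedge t})$, and every $K(t,\omega,a)$ is closed and convex (possibly empty).

\medskip

The set of priors $\Pc(t,\omega)$ consists of those $P\in\Pf(t,\omega)$ for which
\begin{equation}\label{prior}
(b^P_s,a^P_s)\in\Theta(s,B)\quad ds\otimes P\text{-a.e.\ on }[t,T],\qquad\int_t^TR(b^P_s,a^P_s)\,ds<\infty\quad P\text{-a.s.}
\end{equation}
The second requirement is the usual structure condition. The priors are in general not dominated by a single measure.

\subsection{The robust mean-variance problem}

Positions are restricted to a closed convex cone $\Cc\subset\R^d$, with polar
\[
\Cc^\circ=\{\mu\in\R^d:\mu\cdot x\le0\text{ for all }x\in\Cc\}.
\]
The unconstrained case is $\Cc=\R^d$, $\Cc^\circ=\{0\}$. Taking $\Cc=\R^d_+$ forbids short sales, and $\Cc=\R^m\times\{0\}$ turns the last $d-m$ coordinates into non-traded factors.

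For equivalent laws put $\chi(P,Q)=\E_P[(dQ/dP)^2]$, which is one plus the $\chi^2$-divergence. If $P\in\Pc(t,\omega)$ and $Q\sim P$, Girsanov's theorem gives $Q\in\Pf(t,\omega)$ and $\int_t^TR(b^Q_s,a^P_s)ds<\infty$ a.s. We pair priors with pricing measures by setting
\begin{align}
\Dc(t,\omega)&=\big\{(P,Q):P\in\Pc(t,\omega),\ Q\sim P,\ b^Q\in\Cc^\circ\text{ a.e.},\ \chi(P,Q)<\infty\big\},\notag\\
U_t(\omega)&=\inf\big\{\chi(P,Q):(P,Q)\in\Dc(t,\omega)\big\}.\label{U}
\end{align}
Then $U\ge1$, $U_T=1$ and $U_t(\omega)=U_t(\omega_{\cdot\wedge t})$. Our second assumption is

\medskip
\noindent{\bf (H2)} For each $n$, $U$ is bounded on $[0,T]\times\{\omega:\|\omega\|_\infty\le n\}$.

\begin{Remark}\label{remH2}
(H2) asks for one prior of moderate risk premium after each history, and puts no condition on the other priors. Suppose for instance that each $\Pc(t,\omega)$ contains a law with $\int_t^TR(b^P_s,a^P_s)ds\le M$, for a fixed constant $M$. Removing its drift by Girsanov's theorem gives $U\le e^M$. Section 5 verifies (H2) in two models where the minimal risk premium is unbounded.
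\end{Remark}

Let $\G$ be the filtration $\mathcal G_t=\bigcap_{P\in\Pc}\Fc^P_t$. A strategy is a $\Cc$-valued map $\alpha_t(\omega,x)$, giving the amounts invested when wealth equals $x$. It is measurable for the product of the $\G$-predictable and Borel $\sigma$-fields. We call it admissible, and write $\alpha\in\Ac$, if for each $P\in\Pc$:
\begin{itemize}
\item the equation $dX_t=\alpha_t(X_t)\cdot dB_t$, $X_0=x_0$, has a unique continuous $\F^P$-adapted solution $X^\alpha$, and $X^\alpha_T\in L^2(P)$;
\item $X^\alpha$ is a $Q$-supermartingale whenever $(P,Q)\in\Dc$.
\end{itemize}
The second condition is the cone version of a standard one in quadratic hedging \cite{GLP,CK}. It holds whenever $\sup_t|X^\alpha_t|\in L^2(P)$. Strategies that ignore $x$ are allowed. Letting the investor observe her wealth spares us a simultaneous construction of stochastic integrals under all priors.

For $\lambda>0$, the robust problem is
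\begin{equation}\label{problem}
V_0=\sup_{\alpha\in\Ac}\inf_{P\in\Pc}J(\alpha,P),\qquad J(\alpha,P)=\E_P[X^\alpha_T]-\lambda\Var_P(X^\alpha_T).
\end{equation}

\section{Separation principle and optimal strategy}

The pointwise minimization of the risk premium has to be replaced by a tilted one. For $a\in\Sp$ and $z\in\R^d$ define
\begin{align}
F(a,z;\beta,\mu)&=R(\beta-\mu,a)+z\cdot(2\mu-\beta),\notag\\
g(t,\omega,a,z)&=\inf\big\{F(a,z;\beta,\mu):\beta\in K(t,\omega,a),\ \mu\in\Cc^\circ\big\}.\label{g}
\end{align}
Where $g$ is finite, Lemma \ref{local} shows that
\[
k(t,\omega,a,z)=\lim_{n\to\infty}a^{-1}(\beta_n-\mu_n)-z
\]
exists and is the same for all minimizing sequences $(\beta_n,\mu_n)$. Elsewhere put $k=0$.

A \emph{selection} under $P\in\Pf$ is a pair of $\F$-predictable processes $(\beta,\mu)$ such that $\beta_t\in K(t,B,\hat a_t)$ and $\mu_t\in\Cc^\circ$, $dt\otimes P$-a.e., and
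\[
\int_0^T\big(R(\beta_t,\hat a_t)+R(\mu_t,\hat a_t)\big)dt<\infty\quad P\text{-a.s.}
\]
A \emph{reflected model} is a triple $(\check P,\beta,\mu)$, where $\check P\in\Pf$, $(\beta,\mu)$ is a selection under $\check P$, and $b^{\check P}=2\mu-\beta$. Without constraints this means $b^{\check P}=-\beta$.

\begin{Theorem}[Separation principle for random ambiguity sets]\label{main}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{itemize}
\item[(i)] The game has a value:
\[
V_0=\inf_{P\in\Pc}\sup_{\alpha\in\Ac}J(\alpha,P)=x_0+\frac{U_0-1}{4\lambda}.
\]
\item[(ii)] Let $Y_t=\limsup_{r\downarrow t,\,r\in\mathbb Q}\log U_r$ for $t<T$, and $Y_T=0$. Then $Y$ is a semimartingale under every prior, and there is one $\G$-predictable process $Z$ with $d[Y,B]_t=\hat a_tZ_t\,dt$ under every prior. An optimal strategy for \eqref{problem} is
\begin{equation}\label{opt}
\alpha^*_t(x)=\Big(x_0+\frac{U_0}{2\lambda}-x\Big)^+\kappa_t,\qquad\kappa_t=k(t,B,\hat a_t,Z_t).
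\end{equation}
Its wealth stays strictly below $x_0+U_0/(2\lambda)$.
\item[(iii)] If $(P,Q)\in\Dc$ attains $U_0$, then $(\alpha^*,P)$ is a saddle point. Moreover $(b^P_t,b^Q_t)$ attains the infimum $g(t,B,\hat a_t,Z_t)$, $dt\otimes P$-a.e.
\item[(iv)] If $U$ is bounded, then
\[
U_0=\inf_{(\check P,\beta,\mu)}\E_{\check P}\Big[\exp\int_0^TR(\beta_t-\mu_t,\hat a_t)\,dt\Big],
\]
where the infimum runs over all reflected models.
\end{itemize}
\end{Theorem}

\noindent{\bf Interpretation.} The investor first solves \eqref{U}, a minimization in which no portfolio, risk aversion or capital appears. This yields a number $U_0$ and a fund $\kappa$. She then invests in the fund in proportion to the distance between her wealth and a target.

When $\Cc=\R^d$ we have $F(a,z;\beta,0)=R(\beta-\frac12az,a)-\frac14|z|_a^2$. Hence
\begin{equation}\label{proj}
\kappa_t=\hat a_t^{-1}\,\Pi_t\big(\tfrac12\hat a_tZ_t\big)-Z_t,
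\end{equation}
where $\Pi_t$ is the projection onto $K(t,B,\hat a_t)$ for the norm $R(\cdot,\hat a_t)^{1/2}$. The worst-case drift is thus the plausible drift nearest to $\frac12\hat a_tZ_t$, and not the one nearest to zero. The adverse model concedes some premium now in order to steer prices towards histories after which less premium is guaranteed. The term $-Z_t$ hedges against this.

\begin{Remark}[Convexity in the drift cannot be dropped]
Take $d=1$, $\Cc=\R$ and $\Theta=\{-1,1\}\times\{1\}$, so that $U_0=e^T$. All priors are equivalent to Wiener measure $Q$, with densities having moments of all positive and negative orders. Given $\alpha\in\Ac$, choose the prior $P$ whose drift is opposite in sign to the position. Then $X^\alpha$ is a local $P$-supermartingale. It is bounded below by $-\sup_t\E_Q[|X_T^\alpha|\,|\Fc^Q_t]$, which lies in $L^1(P)$ by the inequalities of H\"older and Doob. So $J(\alpha,P)\le x_0$, and (i) fails.
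\end{Remark}

The proof rests on three lemmas. The first is a local min-max property. Put
\[
H(a,z;y,b)=(2y+z)\cdot b-|y+z|_a^2 .
\]
Expanding the square gives, for all $y,\beta,\mu\in\R^d$,
\begin{equation}\label{identity}
F(a,z;\beta,\mu)=H(a,z;y,\beta)-2y\cdot\mu+\big|y+z-a^{-1}(\beta-\mu)\big|_a^2 .
\end{equation}

\begin{Lemma}\label{local}
Under {\rm(H1)}, $k$ is well defined and $\Cc$-valued, and $g$, $k$ are Borel. If $g(t,\omega,a,z)$ is finite, then
\[
H\big(a,z;k(t,\omega,a,z),b\big)\ge g(t,\omega,a,z)\qquad\text{for all }b\in K(t,\omega,a).
\]
\end{Lemma}

The second lemma is the dynamic programming principle for \eqref{U}.

\begin{Lemma}\label{dpp}
Assume {\rm(H1)}. Then $U$ is lower semianalytic, and the following hold.
\begin{itemize}
\item[(a)] If $(P,Q)\in\Dc(t,\omega)$, $D_T=dQ/dP$, and $\sigma$ is an $\F$-stopping time with values in $[t,T]$, then
\[
\E_P[D_T|\Fc_\sigma]^2\,U_\sigma\le\E_P[D_T^2|\Fc_\sigma]\quad P\text{-a.s.}
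\]
\item[(b)] If $(P,Q)\in\Dc(t,\omega)$, there is $\check P\sim P$ with drift $2b^Q-b^P$ such that
\[
\E_{\check P}\Big[\exp\int_t^TR(b^P_s-b^Q_s,a^P_s)ds\Big]\le\chi(P,Q).
\]
\item[(c)] Assume also {\rm(H2)}. Let $(\beta,\mu)$ be a selection under $\check P\in\Pf$. Let $\tau\le T$ be an $\F$-stopping time such that $\sup_{s\le\tau}|B_s|+\int_0^\tau(R(\beta_s,\hat a_s)+R(\mu_s,\hat a_s))ds$ is essentially bounded. If $b^{\check P}=2\mu-\beta$ on $[0,\tau]$, then
\begin{equation}\label{S}
S_t=U_{t\wedge\tau}\exp\int_0^{t\wedge\tau}R(\beta_s-\mu_s,\hat a_s)\,ds
\end{equation}
is a bounded $\check P$-submartingale for the completion of $\F$.
\end{itemize}
\end{Lemma}

The third lemma is the main step. It describes $Y$ under every prior, however far that prior is from being least favorable.

\begin{Lemma}\label{backward}
Assume {\rm(H1)} and {\rm(H2)}. There is a $\G$-predictable process $Z$ with the following properties under every $P\in\Pc$. The process $Y$ is a c\`adl\`ag semimartingale, $d[Y,B]_t=\hat a_tZ_tdt$, and $Y_0\ge\log U_0$. With $g_t=g(t,B,\hat a_t,Z_t)$, we have $\int_0^T(|Z_t|^2_{\hat a_t}+|g_t|)dt<\infty$, and
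\begin{equation}\label{bsde}
Y_t=Y_0+\int_0^tZ_s\cdot dB_s-\int_0^t\Big(g_s+\frac12|Z_s|^2_{\hat a_s}\Big)ds+A_t
\end{equation}
for a nondecreasing $\F^P$-adapted process $A$ with $A_0=0$.
\end{Lemma}

\noindent{\bf Proof of Theorem \ref{main}.} Write $v=x_0+(U_0-1)/(4\lambda)$ and $c=x_0+U_0/(2\lambda)$.

\medskip
\noindent$\bullet$ {\it Step 1. Upper bound.}
Let $\alpha\in\Ac$, $(P,Q)\in\Dc$ and $D_T=dQ/dP$. Expanding the variance gives
\begin{equation}\label{gap}
x_0+\frac{\chi(P,Q)-1}{4\lambda}-J(\alpha,P)=\big(x_0-\E_Q[X^\alpha_T]\big)+\lambda\Var_P\Big(X^\alpha_T+\frac{D_T}{2\lambda}\Big).
\end{equation}
Both terms on the right are nonnegative. Therefore $\inf_P\sup_\alpha J(\alpha,P)\le v$.

\medskip
\noindent$\bullet$ {\it Step 2. A supermartingale under every prior.}
By Lemmas \ref{local} and \ref{backward}, $\kappa$ is $\G$-predictable and $\Cc$-valued. Fix $P\in\Pc$. Since $b^P_t\in K(t,B,\hat a_t)$ and $g_t$ is finite a.e., Lemma \ref{local} gives
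\[
h_t:=H(\hat a_t,Z_t;\kappa_t,b^P_t)-g_t\ge0 .
\]
By \eqref{identity} with $(\beta,\mu)=(b^P_t,0)$,
\[
\big|\kappa_t+Z_t-\hat a_t^{-1}b^P_t\big|^2_{\hat a_t}+h_t=F(\hat a_t,Z_t;b^P_t,0)-g_t .
\]
The right side is a.s.\ integrable in time, by \eqref{prior} and Lemma \ref{backward}. Hence so are $h$, $|\kappa|^2_{\hat a}$ and $\kappa\cdot b^P$. The stochastic exponential $\Lambda=\Ec(-\int\kappa\cdot dB)$ is thus well defined and strictly positive. The wealth equation for $\alpha^*$ has a Lipschitz coefficient and is driven by the continuous semimartingale $\int\kappa\cdot dB$. Its unique solution is
\begin{equation}\label{wealth}
X^*_t=c-\frac{U_0}{2\lambda}\Lambda_t<c .
\end{equation}
Put $N=e^{-Y}\Lambda^2$ and $M^P=B-\int b^Pdt$. Substituting \eqref{bsde}, we obtain
\begin{equation}\label{N}
N_t=\exp\Big(-Y_0-A_t-\int_0^th_s\,ds\Big)\,\Ec\Big(-\int(Z+2\kappa)\cdot dM^P\Big)_t .
\end{equation}
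So $N$ is a positive $P$-supermartingale with $N_0\le1/U_0$. As $Y_T=0$,
\begin{equation}\label{second}
\E_P[\Lambda_T^2]\le1/U_0 .
\end{equation}

\medskip
\noindent$\bullet$ {\it Step 3. Admissibility and optimality.}
By \eqref{second}, $X^*_T\in L^2(P)$ for all priors. Let $(P,Q)\in\Dc$. Let $D$ be the c\`adl\`ag density process, and put $m_t=\E_P[D_T^2|\Fc^P_t]$. Taking right limits along rational times in Lemma \ref{dpp}(a) gives $D^2e^Y\le m$, that is, $D\Lambda\le\sqrt{Nm}$. For a stopping time $\sigma$ and an event $E$ we get
\[
\E_P[D_\sigma\Lambda_\sigma1_E]\le\E_P[N_\sigma]^{1/2}\,\E_P[m_\sigma1_E]^{1/2}\le\E_P[m_\sigma1_E]^{1/2}.
\]
Thus $D\Lambda$ is of class (D) under $P$. The $Q$-drift of $\Lambda$ is $-\Lambda\,\kappa\cdot b^Q\ge0$, so $D\Lambda$ is a local $P$-submartingale, hence a true one. Therefore $\Lambda$ is a $Q$-submartingale, and $\alpha^*\in\Ac$.

Every square-integrable $X$ satisfies
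\[
\E[X]-\lambda\Var(X)=c-\frac1{4\lambda}-\lambda\E[(c-X)^2]+\lambda\Big(c-\E[X]-\frac1{2\lambda}\Big)^2 .
\]
With \eqref{wealth} and \eqref{second}, this yields $J(\alpha^*,P)\ge c-\frac1{4\lambda}-\frac{U_0}{4\lambda}=v$ for all $P\in\Pc$. Together with Step 1 and Lemma \ref{backward}, this proves (i) and (ii).

\medskip
\noindent$\bullet$ {\it Step 4. The worst-case model.}
Let $\chi(P,Q)=U_0$. Steps 1 and 3 give $J(\alpha,P)\le v\le J(\alpha^*,P')$ for all $\alpha\in\Ac$ and $P'\in\Pc$, which is the saddle point property. Next,
\[
1\le\E_Q[\Lambda_T]=\E_P[D_T\Lambda_T]\le\big(U_0\,\E_P[\Lambda_T^2]\big)^{1/2}\le1,
\]
so equality holds throughout. It follows that $\Lambda$ is a $Q$-martingale, whence $\kappa\cdot b^Q=0$. It also follows that $N$ is a $P$-martingale, whence $h=0$ and $A=0$, and that $D_T=U_0\Lambda_T$.

The $P$-martingales $D\Lambda$ and $U_0N$ now have the same terminal value, so $D=U_0e^{-Y}\Lambda$. Girsanov's theorem gives $b^Q=b^P-\hat a(Z+\kappa)$. Then \eqref{identity} with $y=\kappa_t$ reads $F(\hat a_t,Z_t;b^P_t,b^Q_t)=g_t$, which proves (iii).

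\medskip
\noindent$\bullet$ {\it Step 5. The reflected problem.}
By Lemma \ref{dpp}(b), the infimum in (iv) is at most $U_0$. Conversely, take a reflected model of finite cost. Let $\tau_n$ be the first time at which $|B_t|+\int_0^t(R(\beta_s,\hat a_s)+R(\mu_s,\hat a_s))ds$ reaches $n$, capped at $T$. Lemma \ref{dpp}(c) gives
\[
U_0\le\E_{\check P}\Big[U_{\tau_n}\exp\int_0^{\tau_n}R(\beta_t-\mu_t,\hat a_t)dt\Big].
\]
Almost surely $\tau_n=T$ for large $n$. Since $U$ is bounded and $U_T=1$, dominated convergence proves (iv). \qed

\begin{Remark}[Integrability of the optimal strategy]
Suppose in addition that $R\le M$ on all the sets $\Theta(t,\omega)$. Then $U\le e^{MT}$ by Remark \ref{remH2}, so $\E_P[\Lambda_\sigma^2]\le e^{MT}$ for all stopping times $\sigma$. Apply It\^o's formula to $\Lambda^2$, localize, and use $2|\kappa\cdot b^P|\le\frac12|\kappa|^2_{\hat a}+2M$. This gives
\[
\sup_{P\in\Pc}\E_P\int_0^T\Lambda_t^2|\kappa_t|^2_{\hat a_t}dt\le2(1+2MT)e^{MT}.
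\]
In this case $\alpha^*$ also satisfies the integrability condition imposed on strategies in \cite{PWZ}.
\end{Remark}

\paragraph{Conclusion of Part I.} The reduction of the game to one preference-free minimization survives for random ambiguity sets, and so does the affine form of the strategy. The minimization is now a control problem, and in general it cannot be carried out date by date. The proof uses convexity only among drifts that share a covariance. It relies on continuity of prices, and we make no claim for models with jumps.

\section*{Part II: Financial applications}

Throughout this part $\Cc=\R^d$.

\section{Ambiguous volatilities and correlations}

\begin{Proposition}\label{det}
Let the sets $\Theta(t)$ be deterministic, nonempty and contained in one bounded set, and assume {\rm(H1)}. Suppose that $R^*(t)=\inf_{\Theta(t)}R$ is integrable on $[0,T]$. Then $U_t=\exp\int_t^TR^*(s)ds$, the robust value is \eqref{pwz}, and \eqref{opt} is optimal with
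\[
\kappa_t=\hat a_t^{-1}\Pi_t(0).
\]
If moreover $\Theta(t)$ is convex and the infimum is attained at a measurable $(b^*(t),a^*(t))$, then \eqref{opt} is also optimal with the fund $\kappa^*(t)=a^*(t)^{-1}b^*(t)$.
\end{Proposition}

\begin{proof}
Lemma \ref{dpp}(b) gives $U_t\ge\exp\int_t^TR^*$. For $\varepsilon>0$, measurable selection provides a deterministic $(b(s),a(s))\in\Theta(s)$ with $R(b(s),a(s))\le R^*(s)+\varepsilon$. The Gaussian law with these characteristics and its driftless counterpart form a pair with $\chi=\exp\int_t^TR(b(s),a(s))ds$. This proves the formula for $U$. So (H2) holds and $Z=0$, and Theorem \ref{main} and \eqref{proj} apply.

In the convex case, differentiate $R$ along the segment from $(b^*(t),a^*(t))$ to any $(b,a)\in\Theta(t)$. This gives the inequality used in \cite{PWZ}:
\begin{equation}\label{foc}
2\kappa^*(t)\cdot b-|\kappa^*(t)|_a^2\ge R^*(t).
\end{equation}
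It implies that $|\kappa^*(t)|_a^2\le4R(b,a)$, and that $e^{-Y}\Ec(-\int\kappa^*\cdot dB)^2$ is a supermartingale under every prior. Step 3 needs nothing else.
\end{proof}

The last assertion is the separation principle of \cite{PWZ}. That paper does not impose the structure condition in \eqref{prior}. This makes no difference for the fund $\kappa^*$, since \eqref{foc} yields \eqref{second} under any law with characteristics in $\Theta$ for which $\int\kappa^*\cdot dB$ exists.

\medskip

Now let each drift $b_i$ range over a compact interval, and each volatility $\sigma_i$ over a compact interval of $(0,\infty)$. Let the correlation matrix $\rho$ range over any nonempty Borel set $\Gamma$ of positive definite correlation matrices. The drift sections are boxes or empty, so Proposition \ref{det} applies. Writing $I_i$ for the interval of possible Sharpe ratios $b_i/\sigma_i$, we get
\[
R^*=\inf\big\{\gamma^\top\rho^{-1}\gamma:\ \gamma\in I_1\times\dots\times I_d,\ \rho\in\Gamma\big\}.
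\]
Volatility ambiguity therefore affects the value only by widening the ranges of the Sharpe ratios.

\begin{Remark}[Financial interpretation: the convex hull is too pessimistic]
Take $d=2$, $b=(1,0)^\top$, $\sigma_1=1$, $\sigma_2\in[1,4]$ and $\rho_{12}\in[r,\bar r]\subset(0,1)$. Then $R^*=1/(1-r^2)$. In terms of the realized volatility and correlation, the optimal fund is
\[
\kappa_t=\frac1{1-\hat\rho_{12,t}^2}\Big(1,\,-\frac{\hat\rho_{12,t}}{\hat\sigma_{2,t}}\Big)^\top .
\]
Average the covariance matrices for $(\sigma_2,\rho_{12})=(1,r)$ and $(4,r)$ with weights $4/5$ and $1/5$. The result has correlation $4r/5$, hence a risk premium strictly below $R^*$. So the convex hull of $\Theta$ has a strictly smaller robust value. The investor does better because she resizes her hedge in the second asset as its volatility changes.
\end{Remark}

\section{Learning about the drift}

In this section the covariance is a known constant $\Sigma\in\Sp$, and $\Theta(t,\omega)=K_t(\omega)\times\{\Sigma\}$. Write $R(b)=R(b,\Sigma)$, and let $Q^0$ be the law of Brownian motion with covariance $\Sigma$. By L\'evy's theorem every pair in $\Dc$ has $Q=Q^0$. By \eqref{prior}, every prior is absolutely continuous with respect to $Q^0$; see \cite[Chapter 7]{LS}.

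\subsection{When is the pointwise rule optimal?}

Let $b^\circ_t=\Pi_t(0)$ be the plausible drift of least risk premium, and let $\kappa^\circ_t=\Sigma^{-1}b^\circ_t$. By the \emph{pointwise rule} we mean \eqref{opt} with $\kappa^\circ$ in place of $\kappa$. For deterministic sets it is the strategy of \cite{PWZ}.

\begin{Theorem}\label{iff}
In the setting of this section, assume {\rm(H1)} and {\rm(H2)}.
\begin{itemize}
\item[(i)] Under $Q^0$, every optimal strategy has the wealth process $X^*$. Moreover $Y_0=\log U_0$ and
\begin{equation}\label{quad}
Y_t=\int_t^T\Big(\min_{b\in K_s}R\big(b-\tfrac12\Sigma Z_s\big)+\tfrac14|Z_s|_\Sigma^2\Big)ds-\int_t^TZ_s\cdot dB_s .
\end{equation}
\item[(ii)] We have $\frac12|Z_t|_\Sigma\le|\kappa_t-\kappa^\circ_t|_\Sigma\le|Z_t|_\Sigma$, $dt\otimes Q^0$-a.e.
\item[(iii)] The pointwise rule is optimal if and only if $\int_0^TR(b^\circ_t)dt$ is $Q^0$-a.s.\ constant.
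\end{itemize}
\end{Theorem}

\begin{proof}
(i) Take $(P_n,Q^0)\in\Dc$ with $\chi_n=\chi(P_n,Q^0)\to U_0$. These laws are all equivalent, so wealth processes and the process $A$ do not depend on $n$.

Let $\alpha$ be optimal and put $\xi=X^\alpha_T-X^*_T$. Apply \eqref{gap} to $\alpha$ and to $\alpha^*$. Both terminal wealths then have $Q^0$-mean $x_0$, and $\Var_{P_n}(\xi)\to0$. Since
\[
\E_{Q^0}\big|\xi-\E_{P_n}[\xi]\big|\le\big(\chi_n\Var_{P_n}(\xi)\big)^{1/2}\to0,
\]
the variable $\xi$ is constant, hence zero. Both wealth processes are $Q^0$-martingales, so they coincide.

By \eqref{N}, $\E_{P_n}[\Lambda_T^2e^{Y_0+A_T}]\le1$. The Cauchy--Schwarz inequality gives, as $n\to\infty$,
\[
\E_{Q^0}\big[\Lambda_Te^{(Y_0+A_T)/2}\big]\le U_0^{1/2}.
\]
But $\Lambda_T>0$, $\E_{Q^0}[\Lambda_T]=1$, $Y_0\ge\log U_0$ and $A_T\ge0$. Hence $Y_0=\log U_0$ and $A=0$, and \eqref{bsde} becomes \eqref{quad}.

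(ii) Put $p=\Sigma^{-1}(\Pi_t(\frac12\Sigma Z_t)-\Pi_t(0))$, so that $\kappa_t-\kappa^\circ_t=p-Z_t$ by \eqref{proj}. Projections onto convex sets are firmly nonexpansive, so $|p|_\Sigma^2\le\frac12p^\top\Sigma Z_t$. This gives $|p|_\Sigma\le\frac12|Z_t|_\Sigma$ and $|p-Z_t|_\Sigma\le|Z_t|_\Sigma$, and both bounds follow.

(iii) If the pointwise rule is optimal, then $\kappa=\kappa^\circ$ a.e.\ by (i), and $Z=0$ by (ii). Now \eqref{quad} gives $\int_0^TR(b^\circ_t)dt=\log U_0$.

Conversely, let this integral equal a constant $\ell$. The law $P^\circ$ with density $\Ec(\int\kappa^\circ\cdot dB)_T$ with respect to $Q^0$ is a prior, and $\chi(P^\circ,Q^0)=e^\ell$. The process $\Lambda^\circ=\Ec(-\int\kappa^\circ\cdot dB)$ is a $Q^0$-martingale. Since $\kappa^\circ_t\cdot b\ge R(b^\circ_t)$ for $b\in K_t$, the process $(\Lambda^\circ_t)^2\exp\int_0^tR(b^\circ_s)ds$ is a supermartingale under every prior $P$. Thus $\E_P[(\Lambda^\circ_T)^2]\le e^{-\ell}$. For $(P,Q^0)\in\Dc$ it follows that
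\[
1=\E_{Q^0}[\Lambda^\circ_T]^2\le\chi(P,Q^0)\,e^{-\ell},
\]
so $U_0=e^\ell$. The pointwise rule is therefore admissible and satisfies \eqref{second}. It is optimal by the second half of Step 3.
\end{proof}

\subsection{Ellipsoids around the running estimator}

Fix $t_0>0$, $\hat b_0\in\R^d$ and a bounded Borel function $\delta\ge0$. Set
\begin{equation}\label{ell}
\hat b_t=\frac{t_0\hat b_0+B_t}{t_0+t},\qquad K_t=\big\{b:R(b-\hat b_t)\le\delta(t)^2\big\}.
\end{equation}

\begin{Proposition}
For the sets \eqref{ell} and every $T>0$, {\rm(H1)} and {\rm(H2)} hold, and the pointwise rule is not optimal.
\end{Proposition}

\begin{proof}
(H1) is clear. Starting from $(t,\omega)$, mix the laws with constant drift according to the normal distribution with mean $\hat b_t$ and covariance $\Sigma/(t_0+t)$. The drift of the mixture $P$ is the posterior mean $\hat b$, so $P\in\Pc(t,\omega)$. With $Q$ the driftless law, a Gaussian integral gives
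\[
\frac{dQ}{dP}=\Big(\frac{t_0+T}{t_0+t}\Big)^{d/2}\exp\Big(\frac{t_0+t}2R(\hat b_t)-\frac{t_0+T}2R(\hat b_T)\Big).
\]
As $\chi(P,Q)=\E_Q[dQ/dP]$, dropping the last term in the exponent proves (H2). Finally,
\[
\int_0^TR(b^\circ_t)dt=\int_0^T\big[(R(\hat b_t)^{1/2}-\delta(t))^+\big]^2dt
\]
is a continuous unbounded function on $\Omega$. Since $Q^0$ has full support, it is not a.s.\ constant, and Theorem \ref{iff}(iii) applies.
\end{proof}

\subsection{An explicit solution}

Let $d=1$, $\Sigma=1$, $\delta>0$ and $t_1<T<2t_1$. The investor has no view on the drift before $t_1$. From then on she trusts a confidence interval based on the return observed so far:
\[
K_t=\R\quad(t<t_1),\qquad K_t=[\hat b-\delta,\hat b+\delta]\quad(t\ge t_1),\qquad\hat b=B_{t_1}/t_1 .
\]
With $W$ a standard Brownian motion, put
\[
r(x)=\big[(|x|/t_1-\delta)^+\big]^2,\qquad w(t,x)=\E\Big[\exp\Big(\frac{T-t_1}2\,r(x+W_{t_1-t})\Big)\Big],\quad t\le t_1 .
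\]
The function $w$ is finite and continuous because $T<2t_1$.

\begin{Proposition}\label{example}
In this model {\rm(H1)} and {\rm(H2)} hold, and
\[
V_0=x_0+\frac{w(0,0)^2-1}{4\lambda}>x_0,\qquad
\kappa_t=\begin{cases}-\partial_x\log w(t,B_t),&t<t_1,\\ \operatorname{sgn}(\hat b)\,(|\hat b|-\delta)^+,&t\ge t_1.\end{cases}
\]
For $t<t_1$ we have $\kappa_tB_t<0$ whenever $B_t\ne0$. Every admissible strategy that holds no risky asset while $0\in K_t$ satisfies $\inf_{P\in\Pc}J(\alpha,P)\le x_0$.
\end{Proposition}

\begin{proof}
(H1) is clear. Given the history at a time $t\ge t_1$, the sets are deterministic. As in Proposition \ref{det}, $U_t=\exp((T-t)r(B_{t_1}))$.

Let $t<t_1$ and $(P,Q)\in\Dc(t,\omega)$, and let $D$ be the density of $Q$ on $\Fc_{t_1}$. Lemma \ref{dpp}(a) and Jensen's inequality give
\[
\chi(P,Q)\ge\E_P[D^2U_{t_1}]\ge\E_Q\big[U_{t_1}^{1/2}\big]^2=w(t,\omega_t)^2 .
\]
Equality holds when $dP/dQ=U_{t_1}^{1/2}/w(t,\omega_t)$ on $\Fc_{t_1}$ and $P$ has drift $b^\circ$ afterwards. This law is a prior because $K_s=\R$ for $s<t_1$. Hence $U_t=w(t,B_t)^2$, and (H2) holds. We get $Z_t=2\partial_x\log w(t,B_t)$ before $t_1$ and $Z_t=0$ afterwards. Theorem \ref{main} and \eqref{proj} give the formulas.

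For $t<t_1$, $w(t,\cdot)$ is a Gaussian convolution of an even, convex, non-affine function. So it is even and strictly convex, which gives the sign of $\kappa_t$.

For a strategy as in the last assertion, $\xi=X^\alpha_T-x_0$ vanishes on $E=\{|\hat b|\le\delta\}$. If $p=P(E)>0$, then $\E_P[\xi]^2\le(1-p)\E_P[\xi^2]$, that is, $\E_P[\xi]^2\le\frac{1-p}p\Var_P(\xi)$. Hence
\[
J(\alpha,P)\le x_0+\frac{1-p}{4\lambda p}.
\]
Every law equivalent to $Q^0$ on $\Fc_{t_1}$ extends to a prior, so $p$ can be taken arbitrarily close to $1$.
\end{proof}

\begin{Remark}[Financial interpretation: non-participation breaks down]
With deterministic sets, the robust investor can stay out of the market whenever a zero drift is plausible. Here that policy, and in particular the pointwise rule, forfeits the entire robust gain. This gain can be arbitrarily large, since $w(0,0)^2\to t_1/(2t_1-T)$ as $\delta\downarrow0$. The optimal investor trades against the observed trend before $t_1$. The position pays off when the cumulated return ends near zero, which is when her confidence interval will offer her nothing.
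\end{Remark}

\appendix
\section{Proofs of the lemmas}

\subsection{Results used}

\begin{itemize}
\item[(T1)] \emph{Semimartingale laws} (\cite[Theorems 2.5 and 2.6]{NN14} and \cite[Theorem 3.1, Propositions 4.1 and 4.2]{NN17}, applied to the increments of $B$ after time $t$). The set of $(t,\omega,P)$ with $P\in\Pf(t,\omega)$ is Borel, and the characteristics have versions that are jointly Borel in the law, the time and the path. For an $\F$-stopping time $\sigma\ge t$, almost every regular conditional law of $P$ given $\Fc_\sigma$ belongs to $\Pf(\sigma,B)$ and has the characteristics of $P$ after $\sigma$. If $P$ is continued after $\sigma$ by an $\Fc_\sigma$-measurable kernel with values a.s.\ in $\Pf(\sigma,B)$, the result is in $\Pf(t,\omega)$. Its characteristics are those of $P$ before $\sigma$ and those of the kernel afterwards.
\item[(T2)] \emph{Selection.} The infimum of a Borel function over the sections of a Borel set is lower semianalytic, and admits universally measurable $\varepsilon$-optimal selectors \cite[Propositions 7.47 and 7.50]{BS}. A Borel set with $\sigma$-compact sections has a Borel projection and a Borel selector \cite[Theorem 18.18]{Ke}.
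\item[(T3)] \emph{Optional decomposition} \cite{FK}. Let a semimartingale $M$ admit an equivalent local martingale measure, and let $S$ be a c\`adl\`ag submartingale under every such measure. Then $S=S_0+\int\varphi\cdot dM+I$, where $\varphi$ is predictable and $M$-integrable, and $I$ is adapted and nondecreasing with $I_0=0$.
\item[(T4)] \emph{Pathwise covariation} \cite{Ka}. For two c\`adl\`ag adapted processes there is one adapted process that equals their covariation under every law making them semimartingales.
\end{itemize}
We also use two standard facts. An $\F^P$-predictable process agrees a.s.\ on $(0,T]$ with an $\F$-predictable one. A positive $\F^P$-predictable time is a.s.\ equal to an $\F$-stopping time; this applies to all the hitting times $\tau_n$ in this paper.

\subsection{Proof of Lemma \ref{local}}

Fix $(t,\omega,a,z)$ with $g$ finite, and drop these arguments. For $p=(\beta,\mu)$ in the convex set $K\times\Cc^\circ$, put $y(p)=a^{-1}(\beta-\mu)-z$. For $p,p'$ in this set and $\varepsilon\in(0,1)$,
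\begin{equation}\label{convex}
g\le F\big((1-\varepsilon)p+\varepsilon p'\big)=(1-\varepsilon)F(p)+\varepsilon F(p')-\varepsilon(1-\varepsilon)|y(p)-y(p')|_a^2 .
\end{equation}
Taking $\varepsilon=1/2$ shows that $y(p_n)$ is Cauchy along every minimizing sequence $(p_n)$, and that its limit $k$ does not depend on the sequence.

Now put $p=p_n$ and $p'=(b,\mu)$ in \eqref{convex}. Let $n\to\infty$, divide by $\varepsilon$, and let $\varepsilon\to0$. With \eqref{identity}, we get
\[
g\le F(p')-|k-y(p')|^2_a=H(k,b)-2k\cdot\mu .
\]
As $\mu$ ranges over the cone $\Cc^\circ$, this forces $k\cdot\mu\le0$. So $k\in\Cc^{\circ\circ}=\Cc$, and $\mu=0$ gives the claimed inequality.

For measurability, apply the second part of (T2) to the graph of $K$ and to its intersections with rational balls, and take a countable dense subset of $\Cc^\circ$. This yields Borel maps $p^j=(\beta^j,\mu^j)$, $j\ge1$, of $(t,\omega_{\cdot\wedge t},a)$, whose values form a dense subset of $K\times\Cc^\circ$ on the Borel set $\{K\ne\emptyset\}$. There $g=\inf_jF(p^j)$, so $g$ is Borel. Where $g$ is finite, let $j_n$ be the first index with $F(p^j)<g+1/n$. Then $k=\lim_ny(p^{j_n})$ is Borel. \qed

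\subsection{Proof of Lemma \ref{dpp}}

The Lebesgue decomposition of $Q$ with respect to $P$ has a density that is jointly Borel in $(P,Q,\omega)$, obtained as a limit along finite partitions generating $\Fc_T$. So the relation $Q\sim P$ and the function $\chi$ are Borel. By (T1) and (H1), the graph of $\Dc$ is Borel, and by (T2), $U$ is lower semianalytic.

\medskip
(a) By (T1), the regular conditional laws of $P$ and $Q$ given $\Fc_\sigma$ form a.s.\ a pair in $\Dc(\sigma,B)$. Its density is $D_T/\E_P[D_T|\Fc_\sigma]$. The claim follows from the definition of $U_\sigma$.

\medskip
(b) Write the density process on $[t,T]$ as $D=D_t\,\Ec(m)$. Here $m$ is a locally square-integrable $P$-martingale with $m_t=0$ and continuous part $m^c$. Girsanov's theorem gives $d\langle m^c,B\rangle_s=(b^Q_s-b^P_s)ds$. Projecting $m^c$ on the martingale part of $B$, we get
\[
\langle m^c\rangle_T\ge\int_t^TR(b^P_s-b^Q_s,a^P_s)ds .
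\]
By Yor's formula, $D^2=D_t^2\,\Ec(2m+[m])=L\,\Ec(\langle m\rangle)$, where
\[
L=D_t^2\,\Ec\Big(\int\frac{d(2m+[m]-\langle m\rangle)}{1+\Delta\langle m\rangle}\Big).
\]
We have $\Ec(\langle m\rangle)\ge\exp\langle m^c\rangle\ge1$. The positive local martingale $L$ is thus dominated by $\sup_sD_s^2\in L^1(P)$, and is a martingale. Also $\E_P[L_T]=\E_P[D_t^2]\ge1$.

Define $d\check P=L_T\,dP/\E_P[L_T]$. The continuous martingale part of $\log L$ is $2m^c$, so $\check P$ has drift $b^P+2(b^Q-b^P)$. Finally,
\[
\E_{\check P}\big[\exp\langle m^c\rangle_T\big]\le\E_P\big[L_T\,\Ec(\langle m\rangle)_T\big]=\chi(P,Q).
\]

\medskip
(c) Boundedness follows from (H2). Let
\[
M=B_{\cdot\wedge\tau}-\int_0^{\cdot\wedge\tau}(2\mu_s-\beta_s)ds,\qquad\eta=\hat a^{-1}(\beta-\mu),\qquad L^i=\Ec\Big(i\int\eta\cdot dM\Big),\quad i=1,2 .
\]
Since $\int_0^\tau|\eta_s|^2_{\hat a_s}ds$ is bounded, $L^1$ and $L^2$ are $\check P$-martingales. Define $dQ=L^1_Td\check P$ and $dP=L^2_Td\check P$. On $[0,\tau]$, the drift of $B$ is $\mu$ under $Q$ and $\beta$ under $P$. The density process $D=L^1/L^2$ of $Q$ with respect to $P$ satisfies
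\begin{equation}\label{key}
(D_t)^2L^2_t=\exp\int_0^{t\wedge\tau}R(\beta_s-\mu_s,\hat a_s)ds .
\end{equation}

Fix $s\le t$ and $\varepsilon>0$, and put $\sigma=s\wedge\tau$ and $\rho=t\wedge\tau$. By (T2) and (H2), there is a universally measurable choice of a pair in $\Dc(u,\omega)$ with $\chi\le(1+\varepsilon)U_u(\omega)$, for every $(u,\omega)$. Evaluate it at $(\rho,B_{\cdot\wedge\rho})$, and modify it on a null set so that it becomes $\Fc_\rho$-measurable. Continue $P$ and $Q$ after $\rho$ by these two kernels, and call the results $\bar P$ and $\bar Q$.

These laws are equivalent, and their density $\bar D_T$ is $D_\rho$ times the density between the kernels. Hence
\[
\E_{\bar P}[\bar D_T^2|\Fc_\rho]\le(1+\varepsilon)D_\rho^2U_\rho ,
\]
and the right side is integrable by \eqref{key}. By (T1), $(\bar P,\bar Q)\in\Dc$. Apply (a) at $\sigma$, use $\bar P=P$ on $\Fc_\rho$, and let $\varepsilon\to0$:
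\[
D_\sigma^2U_\sigma\le\E_P[D_\rho^2U_\rho|\Fc_\sigma].
\]
By Bayes' rule and \eqref{key}, this says $S_s\le\E_{\check P}[S_t|\Fc_{s\wedge\tau}]$. The right side equals $\E_{\check P}[S_t|\Fc_s]$, because $S_t$ is $\Fc_\tau$-measurable up to null sets. \qed

\subsection{Proof of Lemma \ref{backward}}

\noindent$\bullet$ {\it Step 1. Decomposition for a fixed selection.}
Fix $P\in\Pc$ and a selection $(\beta,\mu)$ under $P$; one such is $(b^P,0)$. Let $\tau_n$ be the first time at which
\[
|B_t|+\int_0^t\big(R(b^P_s,\hat a_s)+R(\beta_s,\hat a_s)+R(\mu_s,\hat a_s)\big)ds
\]
reaches $n$, with $\tau_n=\infty$ if this never happens. Almost surely $\tau_n=\infty$ for large $n$. Fix $n$, put $\tau=\tau_n\wedge T$, and let
\[
M=B_{\cdot\wedge\tau}-\int_0^{\cdot\wedge\tau}(2\mu_s-\beta_s)ds .
\]
Let $\mathcal M$ be the set of laws equivalent to $P$ under which $M$ is a local martingale. It is nonempty by Girsanov's theorem. Lemma \ref{dpp}(c) applies to \emph{every} $\check P\in\mathcal M$, so the process $S$ in \eqref{S} is a bounded submartingale under each of them.

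Let $S^+_t$ be the right limit of $S$ along rational times, with $S^+_T=S_T$. By Doob's regularization theorem, $S^+$ is a c\`adl\`ag $\F^P$-submartingale under each $\check P\in\mathcal M$, and $\E_{\check P}[S^+_0]\ge U_0$. Prefix a time interval $[-1,0)$ on which the filtration is trivial, $M=0$ and $S^+=U_0$. The submartingale property is preserved, and (T3) gives
\[
S^+_t=U_0+\int_0^t\varphi_s\cdot dM_s+I_t,\qquad0\le t\le T,
\]
with $I$ nondecreasing and $I_0\ge0$. In particular $e^{Y_0}=S_0^+\ge U_0$.

On $\{t<\tau_n\}$ we have $\log S^+_t=Y_t+\int_0^tR(\beta_s-\mu_s,\hat a_s)ds$. Since $S^+\ge1$ and $n$ is arbitrary, $Y$ is a c\`adl\`ag $P$-semimartingale. Put $\zeta=\varphi/S^+_-$. It\^o's formula gives, before $\tau_n$,
\begin{equation}\label{ito}
dY_t=\zeta_t\cdot dB_t-\Big(F(\hat a_t,\zeta_t;\beta_t,\mu_t)+\frac12|\zeta_t|^2_{\hat a_t}\Big)dt+d\tilde I_t .
\end{equation}
Here $\tilde I_t=\int_0^tdI^c_s/S^+_{s-}+\sum_{0<s\le t}\log(1+\Delta I_s/S^+_{s-})$ is nondecreasing, $I^c$ being the continuous part of $I$. Also $\int_0^\tau|\zeta_t|^2_{\hat a_t}dt<\infty$, because $M$ is continuous.

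\medskip
\noindent$\bullet$ {\it Step 2. One process $Z$ for all priors.}
The process $Y$ is $\G$-adapted and does not depend on $P$. By Step 1 it is c\`adl\`ag outside a set that is null under every prior, and such sets belong to $\mathcal G_0$. By (T4), $[Y,B]$ has a continuous $\G$-adapted version common to all priors. Define
\[
Z_t=\hat a_t^{-1}\lim_{j\to\infty}j\big([Y,B]_t-[Y,B]_{(t-1/j)^+}\big),
\]
with $Z_t=0$ where the limit does not exist in $\R^d$. This process is $\G$-predictable. By \eqref{ito}, $d[Y,B]_t=\hat a_t\zeta_tdt$ before $\tau_n$, so $Z=\zeta$ a.e.\ there. Hence, for every prior and every selection, $\int_0^T|Z_t|^2_{\hat a_t}dt<\infty$ and
\[
A^{\beta,\mu}_t=Y_t-Y_0-\int_0^tZ_s\cdot dB_s+\int_0^t\Big(F(\hat a_s,Z_s;\beta_s,\mu_s)+\frac12|Z_s|^2_{\hat a_s}\Big)ds
\]
is nondecreasing on $[0,T]$.

\medskip
\noindent$\bullet$ {\it Step 3. Optimization over selections.}
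Fix $P\in\Pc$. Put $p^0_t=(b^P_t,0)$, and for $j\ge1$ let $p^j_t=(\beta^j_t,\mu^j_t)$ be the maps from the proof of Lemma \ref{local}, evaluated at $(t,B,\hat a_t)$. For $n\ge0$, let $f^n_t$ be the minimum of $F(\hat a_t,Z_t;p^j_t)$ over $j=0$ and over those $1\le j\le n$ with $R(\beta^j_t,\hat a_t)+R(\mu^j_t,\hat a_t)\le n$. The first minimizing index defines a selection under $P$, and $f^n\downarrow g$, $dt\otimes P$-a.e. By Step 2, the processes
\[
A^{b^P,0}_t-\int_0^t(f^0_s-f^n_s)\,ds
\]
are nondecreasing and start at $0$. Monotone convergence gives
\[
0\le\int_0^T(f^0_s-g_s)ds\le A^{b^P,0}_T<\infty\quad P\text{-a.s.}
\]
Since $f^0$ is a.s.\ integrable in time, so is $g$. The limit $A=A^{b^P,0}-\int_0^\cdot(f^0_s-g_s)ds$ is nondecreasing and satisfies \eqref{bsde}. \qed

\end{document}
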